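\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}

\begin{document}

\begin{center}
{\bf\Large Can a McCulloch-Pitts network with period $2^n$\\[4pt]
be written down in one line?}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf Abstract}
\end{center}
\vspace{-0.3cm}
{\small
Chv\'atal and Goldsmith constructed, for every positive integer $n$, an
$n$-neuron McCulloch-Pitts network that runs through all of its $2^n$
states with no external input. We give a short proof of their theorem,
for the same network, in which one explicit formula replaces the
recursive definition of the weights and its inductive verification.
}

\section{Introduction}\label{sec.intro}
An electroencephalogram taken before an epileptic seizure typically
looks disordered, while one taken during the seizure often shows a
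sustained rhythm. This contrast led Chv\'atal and
Goldsmith~\cite{ChvGol12} to ask how much disorder the classical model
of McCulloch and Pitts~\cite{McCPit43} can produce when left to
itself. As a first step, they proved that a network in this model can
pass through every possible firing pattern before it repeats one. That
theorem is the subject of this note.

Let $H$ be the {\em Heaviside step function\/}: $H(d)=1$ when $d\ge 0$
and $H(d)=0$ when $d<0$. A neuron is modelled by a {\em linear
threshold function,\/} which is a function of the form
\[
f(x_1,\ldots,x_n)=\textstyle{H\left(\sum_{j=1}^n w_jx_j-\theta\right)}
\]
with real {\em weights\/} $w_1,\ldots,w_n$ and a real {\em
threshold\/} $\theta$; in other words, it is $H$ applied to an affine
function. An $n$-neuron {\em McCulloch-Pitts network\/} (always without
external input here) is a mapping
$\Phi:\{0,1\}^n\rightarrow\{0,1\}^n$ whose $n$ coordinates are linear
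threshold functions. If $x$ records which neurons fire at one time,
then $\Phi(x)$ records which fire at the next.

The {\em period\/} of a mapping $\Phi:\{0,1\}^n\rightarrow\{0,1\}^n$ is
the least positive $t$ such that $\Phi^t(x)=x$ for some $x$. Thus
period $2^n$ means that all the states lie on a single cycle. (The
definition in~\cite{ChvGol12} has $\Phi^{t+1}$ in place of $\Phi^t$,
but the single cycle is what is meant and proved there.)

\section{The question}\label{sec.que}
Is there a formula that makes the existence of networks with period
$2^n$ evident? Chv\'atal and Goldsmith define a mapping $\Phi_n$ and
prove that it has period $2^n$ and that it is a McCulloch-Pitts
network. The first statement is easy, and nearly all the work goes into
the second. There the weights are given by a recursion with three kinds
of rows, two identities for sums of weights are established by
induction, and four properties of the resulting functions are checked,
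the last by a further induction with several cases.

Muscinelli, Gerstner, and Brea~\cite{MGB17} also proved that orbits of
length $2^n$ exist, in the language of Hopfield networks; as we recall
it, their construction too adds one neuron at a time.
Zapata-Cort\'es and Aracena~\cite{ZapAra25} give a recursive
construction of such orbits in the wider class of unate Boolean
networks. (The bare existence statement may be much older: we recall
its being attributed to a 1963 paper in Japanese by S.~Arimoto, which
we have not seen.)

We show that the answer is affirmative, and that the formula can be had
for $\Phi_n$ itself. The mapping $\Phi_n$ and Theorems~\ref{thm.period}
and~\ref{thm.threshold} are due to Chv\'atal and Goldsmith, and so is
the binary counter in the proof of Theorem~\ref{thm.period}, which
comes from the end of their Section~3. Our contribution is
formula~(\ref{eq.formula}) and the resulting proof of
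Theorem~\ref{thm.threshold}. It uses a standard device, familiar from
the threshold representation of decision lists: with geometrically
decreasing coefficients, the first nonzero term of a sum decides its
sign. No result from the literature is assumed.

\section{The answer}\label{sec.ans}
Let $n$ be a positive integer. Call a zero-one vector {\em
alternating\/} if no two consecutive entries are equal. Given
$x=(x_1,\ldots,x_n)$ in $\{0,1\}^n$, let $m$ be the length of its
longest alternating prefix, and set $\Phi_n(x)=(y_1,\ldots,y_n)$, where
\begin{equation}\label{eq.defphi}
y_i=
\begin{cases}
1-x_m &\mbox{if } i\le m,\\
x_i &\mbox{if } i>m.
\end{cases}
\end{equation}
For example, $(0,1,0,0)$ has $m=3$, and so $\Phi_4(0,1,0,0)=(1,1,1,0)$.

\begin{theorem}\label{thm.period}
For every positive integer $n$, the mapping $\Phi_n$ has period $2^n$.
\end{theorem}
\begin{proof}
Put $c_j=(x_j+x_{j+1})\bmod 2$ for $j<n$ and $c_n=x_n$. These bits
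determine $x_n,x_{n-1},\ldots,x_1$ in turn, so
$r(x)=\sum_{j=1}^n c_j2^{j-1}$ is a bijection from $\{0,1\}^n$ to
$\{0,1,\ldots,2^n-1\}$. We have $c_j=1$ for all $j<m$, and $c_m=0$ if
$m<n$. Applying $\Phi_n$ makes the first $m$ entries of $x$ equal,
flips $x_m$, and changes no later entry; hence it resets
$c_1,\ldots,c_{m-1}$ to $0$, flips $c_m$, and changes no later $c_j$.
This is binary addition of $1$ to $r(x)$ modulo $2^n$.
\end{proof}

\begin{theorem}\label{thm.threshold}
For every positive integer $n$, each of the $n$ coordinates of $\Phi_n$
is a linear threshold function.
\end{theorem}
\begin{proof}
Put $s_j=2x_j-1\in\{-1,1\}$ for $j\le n$ and $s_{n+1}=s_n$, so that $m$
is the least $j$ with $s_j=s_{j+1}$. We claim that
\begin{equation}\label{eq.formula}
y_i=H\Biggl(\;
\underbrace{\sum_{j=1}^{i}\bigl(s_i-(-1)^{i-j}s_j\bigr)}_{A_i}
\;-\;
\underbrace{\sum_{j=1}^{n}\frac{s_j+s_{j+1}}{2^{j}}}_{B}
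\;\Biggr).
\end{equation}
Since $A_i-B$ is an affine function of $x$, this will prove the theorem.

Each term of $A_i$ is $0$ or $2s_i$, and all of them vanish exactly
when $(x_1,\ldots,x_i)$ is alternating, that is, when $i\le m$.

The $j$-th term of $B$ is $0$ or $2^{1-j}s_j$, so $|B|<2$. Its first
nonzero term is the $m$-th, which outweighs all the later ones
together, so $B$ is nonzero and has the sign of $s_m$.

If $i\le m$, then $A_i-B=-B$ has the sign of $-s_m$. If $i>m$, then
$|A_i|\ge 2>|B|$, so $A_i-B$ has the sign of $s_i$. In both cases
(\ref{eq.formula}) agrees with~(\ref{eq.defphi}).
\end{proof}

Thus $\Phi_n$ is a McCulloch-Pitts network with period $2^n$. The
formula also shows how it works. All neurons receive the same weak
signal $-B$, which tells them to take the value $1-x_m$. A neuron that
lies beyond the alternating prefix receives in addition a stronger
signal $A_i$, which tells it to stay as it is.

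For example, when $n=4$,
\[
8\begin{pmatrix}A_1-B\\A_2-B\\A_3-B\\A_4-B\end{pmatrix}
=
\left(\begin{array}{rrrr}
-4&-6&-3&-2\\
4&2&-3&-2\\
-12&2&13&-2\\
4&-14&5&22
\end{array}\right)
\begin{pmatrix}s_1\\s_2\\s_3\\s_4\end{pmatrix}.
\]
The state $(0,1,0,0)$ has $s=(-1,1,-1,-1)$. The product is then
$(3,3,3,-45)$, and $H$ turns it into the next state $(1,1,1,0)$.

\section{How large must the weights be?}\label{sec.wei}
Clearing the denominators in (\ref{eq.formula}) gives integer weights
that grow exponentially with $n$. We close with a complement, not
needed above: for $\Phi_n$, such growth cannot be avoided. The argument
is of a kind that is classical in threshold logic (for which
see~\cite{Mur71}). Let $F_1=F_2=1$, $F_3=2,\ldots$ be the Fibonacci
numbers; they satisfy $1+F_1+\cdots+F_t=F_{t+2}$.

\begin{theorem}\label{thm.weights}
If $n\ge 2$ and the first coordinate of $\Phi_n$ is written as a linear
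threshold function with integer weights $w_1,\ldots,w_n$, then
$|w_2|\ge F_{n-1}$.
\end{theorem}
\begin{proof}
For $2\le k\le n$, let $p$ be the alternating vector of length $k-1$
that ends in $0$, and let $u$ and $v$ consist of the first $n$ entries
of
\[
(p,1,1,0,0,0,\ldots)\quad\mbox{and}\quad(p,0,1,1,1,1,\ldots),
\]
respectively. Then $u$ has $m=k$ and $y_1=0$, while $v$ has $m=k-1$ and
$y_1=1$. Hence $\sum_j w_j(v_j-u_j)\ge 1$, which reads
\[
\textstyle{-w_k\ge 1+\sum_{j=k+2}^n(-w_j).}
\]
Downward induction on $k$ gives $-w_k\ge F_{n+1-k}$.
\end{proof}

Theorem~\ref{thm.weights} concerns $\Phi_n$ only. We do not know
whether other $n$-neuron networks attain period $2^n$ with integer
weights bounded by a polynomial in $n$.

\end{document}
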